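# The Periodic Chain of Liquid and Solid Created by a Small Dither in the One-Dimensional Two-Phase Stefan PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking through a Stefan partial differential equation (PDE) relies on a periodic probing flux, which takes the liquid below its melting temperature. This paper determines what happens if the liquid then freezes. We consider the one-dimensional two-phase model without supercooling, in the periodic regime whose mean temperature is the melting point. The flux is any nonzero periodic Lipschitz signal of zero mean whose heating phases supply, per period, less than the latent heat of the slab. The oscillation stops at a finite depth, no larger than the length this heat could melt, so a deeper interface provides no gradient information. At every instant, infinitely many alternating liquid and solid layers accumulate at that depth. Their thicknesses $d_n$ and diffusivities $\alpha_n$ satisfy

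$$\ln\frac{d_n}{d_{n+1}}\sim\frac{\alpha_n}{2\alpha_{n-1}}\Big(\frac{d_{n-1}}{d_n}\Big)^2,\qquad n\to\infty .$$

This law does not involve the amplitude, frequency or waveform of the flux, nor the latent heat. The periodic temperature attracts, in an $L^2$ sense, all solutions whose total enthalpy lies in a specified interval.

## 1. Introduction

Extremum seeking (ES) optimizes an unknown map by adding a small periodic signal, the dither, to its input and demodulating the response [1]. The method has been extended to inputs that pass through delays and PDEs [2, 3]. All such designs require the dither to reach the map.

Galvão, Oliveira and Krstic [4] introduced ES for the one-phase Stefan problem, where the input of the map is the position of a melting front. Controllers for this plant are usually built to keep the liquid above the melting temperature [5, 6], and a dither is incompatible with that requirement. The authors of [4] therefore impose it on the average system only. They remark that the actual system would form "a periodic chain of liquid and solid", and that its description calls for a finer model.

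We ask what this chain is. How deep does it go, how many layers does it have, how thick are they, and does any of the dither get through? We use the standard model in which a cooled liquid freezes, namely the two-phase Stefan problem in enthalpy form.

Periodic Stefan problems have a long history. Solutions with a single front were constructed in [7], and periodic weak solutions and their stability were studied in [8]. Multiple fronts under cyclic heating have been investigated numerically and experimentally [9]. The closest earlier work is that of Meirmanov [10], [11, Ch. VII], who studied the phase structure of one-dimensional periodic solutions with a prescribed boundary temperature, including one of variable sign. We have not been able to compare his statements with ours in detail, and we claim no priority for the qualitative picture of a confined zone of alternating phases.

Our results concern the periodic regime with mean temperature at the melting point. They hold for every nonzero periodic Lipschitz flux of zero mean that cannot melt the whole slab in one period.

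- Theorem 1 bounds the penetration depth by the heat supplied per period. The bound is sharp for small sinusoids.
- Theorem 2 shows that the oscillating zone ends in an infinite chain of layers. The flux may change sign any number of times, even infinitely often.
- Theorem 3, the main result, gives the thickness law stated in the abstract, which to our knowledge is new. The thicknesses decrease like the reciprocal of a tower of exponentials.

These results do not contradict the stability theorem of [4], which concerns an averaged one-phase system. They show that the probing mechanism of that scheme depends on the liquid being able to supercool.

Sections 2 and 3 give the model and construct the periodic regime. The three theorems are proved in Sections 4, 5 and 6. Section 7 deals with convergence to the periodic regime, Section 8 evaluates the bounds for the parameters of [4], and Section 9 concludes.

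**Norms and Notations:** The norm and inner product of $L^2(0,L)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $u_\pm=\max(\pm u,0)$. The subscript "av" denotes the mean over one period $\Pi=2\pi/\omega$. We write $f\sim g$ if $f/g\to1$. Constants $C$ may change from line to line. The *number of sign changes* of a continuous periodic function is the supremum of the even $k$ for which it takes strictly alternating signs at some times $t_1<\dots<t_k<t_1+\Pi$. Finally, $\ln^*Y$ is the number of applications of $\ln$ needed to bring $Y$ to a value at most $1$.

## 2. Two-phase Stefan Problem

A slab $[0,L]$ receives the heat flux $q_c(t)$ at $x=0$ and is insulated at $x=L$. Let $T_m$, $\rho$ and $\Delta H^*$ be the melting temperature, density and latent heat. Let $k_\pm$ and $\alpha_\pm$ be the conductivities and diffusivities of the liquid ($+$) and the solid ($-$). We set $q=q_c/(\rho\Delta H^*)$, and $u=k_\pm(T-T_m)/(\rho\Delta H^*)$ where $\pm(T-T_m)\ge0$. In units of latent heat, the enthalpy is

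$$h=\frac{u_+}{\alpha_+}-\frac{u_-}{\alpha_-}+\chi, \tag{1}$$

where the liquid fraction $\chi\in[0,1]$ equals $1$ where $u>0$ and $0$ where $u<0$. The dynamics are

$$h_t=u_{xx},\qquad -u_x(0,t)=q(t),\qquad u_x(L,t)=0. \tag{2}$$

If $u\ge0$ and $\chi$ is the indicator of $[0,s(t)]$, this is the one-phase plant of [4].

A *solution* is a pair $u\in L^2_{\rm loc}(H^1(0,L))$, $h\in L^2_{\rm loc}(L^2(0,L))$ that satisfies (1) almost everywhere and

$$\frac{d}{dt}\langle h,\zeta\rangle=-\langle u_x,\zeta'\rangle+q\,\zeta(0)\qquad\text{for all }\zeta\in H^1(0,L). \tag{3}$$

Any two pairs related by (1) obey

$$(h-\tilde h)(u-\tilde u)\ge c_0(u-\tilde u)^2,\qquad c_0=1/\max(\alpha_+,\alpha_-). \tag{4}$$

## 3. Problem Statement

### 3.1. Probing and Demodulation Signals

In [4] the measured output is $y=Q(s)$, where $s$ is the interface position and $Q$ is unknown. The probing flux is

$$S(t)=\sum_{i\ge1}\frac{1}{(2i-1)!}\frac{d^i}{dt^i}(a\sin\omega t)^{2i-1}, \tag{5}$$

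and the gradient and Hessian of $Q$ are estimated by

$$G=\frac2a\sin(\omega t)\,y,\qquad \hat H=-\frac{8}{a^2}\cos(2\omega t)\,y. \tag{6}$$

We allow a general periodic flux $q$, which may thus include a delay and a periodic feedback term. Define

$$W=\int_0^\Pi q_+\,dt,\qquad W_0=\max_{t,t'}\int_t^{t'}q\,d\tau .$$

The heat supplied during one period is the latent heat of a layer of length $W$. If $q$ has zero mean and two sign changes, then $W_0=W$.

**Assumption 1.** The flux $q$ is Lipschitz, $\Pi$-periodic and not identically zero, with $q_{\rm av}=0$ and $W<L$.

### 3.2. Periodic Regime

For a $\Pi$-periodic solution, averaging (3) shows that $u_{\rm av}$ does not depend on $x$. We call the solution a *balanced regime* if $u_{\rm av}=0$. This is the case relevant to [4]: a periodic solution in which part of the solid stays at $T_m$ is necessarily balanced. The next statement is of a classical type (compare [8]), and we prove it in the form needed here.

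**Proposition 1.** *Under Assumption 1 a balanced regime exists. Its temperature $u$ is unique, and continuous on $[0,L]\times\mathbb R$.*

***Proof.*** Let $\mathcal X$ be the space of $\Pi$-periodic functions of $(x,t)$ that are square integrable over a period and have zero time mean. Let $\mathcal I$ be the zero-mean antiderivative in $t$.

The operator $\mathcal Bv=-(\mathcal Iv)_{xx}$, with Neumann conditions, is diagonal in the basis $\cos(k\pi x/L)e^{\mathrm ij\omega t}$, $j\ne0$, and has imaginary eigenvalues. On its maximal domain it is skew-adjoint, hence maximal monotone. The functional

$$\Psi(u)=\int_0^\Pi\!\!\int_0^L\Big(\frac{u_+^2}{2\alpha_+}+\frac{u_-^2}{2\alpha_-}+u_+\Big)dx\,dt$$

is continuous and strongly convex on $\mathcal X$. Its subdifferential consists of the functions $h-h_{\rm av}$ with $h$ as in (1).

Put $z=q(t)(L-x)^2/(2L)$, $f=\mathcal Iq/L$ and $v=u-z$. Integrated in time, (3) becomes

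$$\partial\Psi(v+z)+\mathcal Bv\ni f .$$

The sum of two maximal monotone operators, one of them everywhere defined, is maximal monotone [12]. This sum is also strongly monotone, so there is exactly one solution $v$.

It remains to prove regularity. The function $w=\mathcal Iv$ satisfies $w_t=v$ and $w_{xx}=h-h_{\rm av}-f$, with $w_x=0$ at both ends. If $\delta$ is a difference quotient in $t$, then (4) and the Lipschitz bound on $q$ give

$$\tfrac12\tfrac{d}{dt}\|\delta w_x\|^2=-\langle\delta u,\delta h-\delta f\rangle-\langle\delta z_x,\delta w_x\rangle\le-\tfrac{c_0}{2}\|\delta u\|^2+C+C\|\delta w_x\|. \tag{7}$$

Integration by parts in $x$ and discrete integration by parts in $t$ give

$$\|\delta w_x\|_{\mathcal X}^2\le\|\delta v\|_{\mathcal X}\|w_{xx}\|_{\mathcal X}\le C(1+\|\delta u\|_{\mathcal X}).$$

Integrating (7) over a period now bounds $\|\delta u\|_{\mathcal X}$ and $\|\delta w_x\|_{\mathcal X}$ independently of the step. Then (7) also bounds $\sup_t\|\delta w_x\|$. Thus $u_t\in\mathcal X$ and $u_x\in L^\infty(L^2)$, so $u$ is a continuous solution. $\square$

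From now on $(u,h)$ is a balanced regime. On $\{\pm u>0\}$, linear theory shows that $u$ solves $u_t=\alpha_\pm u_{xx}$ classically, and that $u_x$ is continuous up to the ends of the slab.

## 4. Penetration Depth

Let $Z(x)$ be the number of sign changes of $u(x,\cdot)$.

**Theorem 1.** *Under Assumption 1 there is $\ell>0$ such that, in a balanced regime, $u(x,\cdot)$ takes both signs for $x<\ell$ and vanishes identically for $x\ge\ell$. Moreover,*

$$\ell\le W,\qquad \ell+\tfrac12\big(\alpha_+^{-1}+\alpha_-^{-1}\big)\|q\|_\infty\,\ell^2\ge W_0, \tag{8}$$

$$\int_0^L Z(x)\,dx\le2W,\qquad |u(x,t)|\le\|q\|_\infty(\ell-x)_+ . \tag{9}$$

***Proof.*** We argue in three steps.

**Step 1:** *Heat delivered to the fronts*

Let $g_\epsilon$ be smooth convex functions that vanish on $(-\infty,\epsilon]$, satisfy $0\le g_\epsilon'\le1$, and converge uniformly to $r\mapsto r_+$. Then $g_\epsilon(\pm u)$ is a smooth subsolution of the heat equation with diffusivity $\alpha_\pm$. In the limit, $\mu_\pm=(u_\pm)_{xx}-\alpha_\pm^{-1}(u_\pm)_t$ are nonnegative measures on $(0,L)\times\mathbb R$. By (1) and (2),

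$$\chi_t=\mu_+-\mu_- . \tag{10}$$

**Step 2:** *Upper bound on the depth*

Let $P(x)=\int_0^\Pi u_+\,dt=\int_0^\Pi u_-\,dt$. The functions $P_\epsilon=\int_0^\Pi g_\epsilon(u)\,dt$ are convex, with $P_\epsilon'(L)=0$ and $P_\epsilon'(0)=-\int_0^\Pi g_\epsilon'(u)\,q\,dt\ge-W$. Hence $P$ is convex and $-W\le P'\le0$. Over one period, each of $\mu_\pm$ projects to $P''$ on the $x$-axis, and so has mass at most $W$.

The total variation of $\chi_t$ is the integral over $x$ of the essential variation of $\chi(x,\cdot)$ [13, §3.11]. For almost every $x$, this variation over a period is at least $Z(x)$. So (10) gives $\int Z\,dx\le2W$.

The set $\{P>0\}$ is an interval starting at $0$, and it is nonempty because $q\not\equiv0$. On it $Z\ge2$, so its length $\ell$ is at most $W<L$. Outside it $u=0$.

**Step 3:** *Lower bound on the depth*

Let $K>\|q\|_\infty$, and suppose that $u-K(\ell-x)$ has a positive maximum on $[0,\ell]\times\mathbb R$. Take a maximum point with the least $x$. There $u>0$ and $x<\ell$. Also $x>0$, because the $x$-derivative at the wall would be $K-q>0$. The strong maximum principle then contradicts the minimality of $x$.

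The same argument applies to $-u$, which proves (9). Since $\frac{d}{dt}\int_0^\ell h\,dx=q$, the oscillation of $\int_0^\ell h\,dx$ is $W_0$. Bounding it by (1) and (9) completes (8). $\square$

For $q=a\omega\cos\omega t$ with $2a<L$, the theorem gives

$$2a\big[1-(\alpha_+^{-1}+\alpha_-^{-1})a^2\omega\big]\le\ell\le2a .$$

Thus the bound $\ell\le W$ is sharp as $a\to0$.

Beyond $\ell$ we have $h=\chi(x)$, and (3) remains true if this function is replaced by any other with values in $[0,1]$. This has a direct consequence for ES.

**Corollary 1.** *Under Assumption 1, for every $s\in(W,L)$ there is a balanced regime with liquid on $(\ell,s)$ and solid on $(s,L)$. In every balanced regime, an interface $s$ lying beyond $W$ is at rest. Its output $y=Q(s)$ gives $G_{\rm av}=\hat H_{\rm av}=0$, whatever the map $Q$.*

Suppose that $q=S$ satisfies Assumption 1, and that $y$ passes through the customary washout filter [1] before demodulation. The feedback of [4] is then zero on these regimes. They form a continuum of periodic closed-loop solutions whose interface positions are unrelated to the extremum. Without a washout filter the feedback contains a ripple, and $W$ must be computed from the total flux.

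## 5. The Chain of Liquid and Solid

**Theorem 2.** *Under Assumption 1, there are an even integer $p\ge2$ and continuous functions $0<X_0<X_1<\dots<\ell$ on $[0,\infty)$ such that, for all $t\ge0$,*

$$X_{n+p}(t)=X_n(t+\Pi),\qquad \lim_{n\to\infty}X_n(t)=\ell, \tag{11}$$

*and the balanced temperature satisfies $(-1)^nu(x,t)>0$ for $X_{n-1}(t)<x<X_n(t)$, $n\ge1$. Each $X_n(t)$ tends to $\ell$ as $t\to\infty$. The integer $p$ is at most the number of sign changes of $q$, so $p=2$ for a sinusoid.*

***Proof.*** We follow the regions of constant sign backward in time, as in the Sturmian theory of parabolic equations [14]. Step 3 plays the role of the known non-expansion of mushy regions [15]. Statements made for one sign also hold for the other.

**Step 1:** *Persistence of a phase*

Let $V\subset(0,L)$ be an open interval. We claim that

$$u\ge0\text{ on }V\times[t_1,t_2],\quad x\in V,\quad u(x,t_1)>0\quad\Longrightarrow\quad u(x,t_2)>0. \tag{12}$$

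In the open rectangle $\mu_-=0$, so $\chi_t\ge0$ by (10). Since $\chi=1$ near $(x,t_1)$, we get $\chi=1$ almost everywhere on $V'\times(t_1,t_2)$ for some neighborhood $V'$ of $x$. There $u$ solves the heat equation, and the strong maximum principle gives (12).

**Step 2:** *Every layer comes from the wall*

A *trail* is a continuous graph $x=\gamma(t)$, $t_1\le t\le t_2$, on which $u\ne0$. We claim that every point $(\bar x,\bar t)$ with $u>0$ is the end of a trail starting at a point $(0,t_1)$ with $q(t_1)>0$.

Let $\mathcal C$ be the set of starting points of trails ending at $(\bar x,\bar t)$. Put $K=1+L+L^2$ and $\psi=e^{-\alpha_+t/K}(K-x-x^2)$. Then $\psi_t-\alpha_+\psi_{xx}>0$ and $\psi_x(0,t)<0$.

Since $u/\psi\to0$ uniformly as $t\to-\infty$, the supremum $M>0$ of $u/\psi$ over $\mathcal C$ is attained at a point $(x_*,t_*)$ of the closure of $\mathcal C$. We have $u>0$ in a small box around this point. Every point of the box with $t<t_*$ can be joined by a segment to a later point of $\mathcal C$, and so belongs to $\mathcal C$.

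Thus $u-M\psi\le0$ in the lower half of the box, with equality at $(x_*,t_*)$. As $u-M\psi$ is a strict subsolution, $x_*=0$. Then $-q(t_*)\le M\psi_x(0,t_*)<0$, and any $t_1$ slightly below $t_*$ proves the claim.

In particular, if $u\ge0$ on the bottom and sides of a region, no negative trail can enter it, and $u\ge0$ inside.

**Step 3:** *No interval at the melting temperature*

Suppose that $u(\cdot,t_2)=0$ on an open interval $V_0\subset(0,\ell)$. Let $t_1<t_2$, and let $V\subset V_0$ be an open interval on which $u(\cdot,t_1)>0$. At most one $x\in V$ can satisfy $u(x,\cdot)\ge0$ on $[t_1,t_2]$. Indeed, between two such points we would have $u\ge0$ by Step 2, and then $u(\cdot,t_2)>0$ by (12).

Discard these exceptional points for both signs, all rational $t_1$, and all $V$ with rational endpoints. Only countably many points are removed. For any remaining $x\in V_0$, each time $t<t_2$ with $u(x,t)\ne0$ is followed, before $t_2$, by a time with the opposite sign. Such a time $t$ exists because $x<\ell$. Hence $Z=\infty$ almost everywhere in $V_0$, contrary to (9).

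**Step 4:** *Labeling the layers*

By (9) we can fix $x_0\in(0,\ell)$ with $Z_0=Z(x_0)<\infty$. Choose a decreasing sequence $(\tau_j)_{j\in\mathbb Z}$ such that $\tau_{j+Z_0}=\tau_j-\Pi$ and $(-1)^ju(x_0,\cdot)\ge0$ on $[\tau_{j+1},\tau_j]$.

A *layer* at time $t$ is a component of $\{x\ge x_0:u(x,t)\ne0\}$. A *$j$-trail* is a trail in $\{x\ge x_0\}$ that starts on $\{x_0\}\times(\tau_{j+1},\tau_j)$. Let $J_j(t)$ be the set of points at which $j$-trails end at time $t$. Then $J_{j+Z_0}(t)=J_j(t+\Pi)$, and the following properties hold.

*(a) The set $\{(x,t):x\in J_j(t)\}$ is open in $\{x\ge x_0\}$. Each nonempty $J_j(t)$ is a single layer, and every layer is of this form.*

A $j$-trail can be prolonged slightly backward along $x=x_0$. Its last piece can be redirected inside any thin rectangle around its endpoint on which $u\ne0$. This gives openness and shows that $J_j(t)$ is a union of layers. Cutting the trail of Step 2 at its last visit to $x_0$ shows that every layer is covered.

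Now take two $j$-trails ending at time $t$, with $j$ even. Extend both by the constant $x_0$ back to time $\tau_{j+1}$, and let $\gamma_1\le\gamma_2$ be their minimum and maximum. On both graphs $u\ge0$, with strict inequality where $x>x_0$. By Step 2, $u\ge0$ between them.

If $\gamma_1(t)<x<\gamma_2(t)$, consider the last earlier time at which the vertical line through $x$ meets one of the graphs. At that time and slightly later, $u(x,\cdot)>0$. So $u(x,t)>0$ by (12), and the two trails end in the same layer.

*(b) If $i<j$ and both sets are nonempty, then $J_i(t)$ equals $J_j(t)$ or lies to its left.*

A $j$-trail starts before an $i$-trail. If they never meet, the $j$-trail stays on the right. If they meet, switching from one to the other gives a $j$-trail ending in $J_i(t)$.

*(c) Let $i<j$ and $t\ge\tau_i$. If $J_i(t)=\emptyset$, or if $J_i(t)=J_j(t)$, the same holds at all later times.*

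This follows by cutting trails at time $t$ and, in the second case, exchanging their initial parts.

For fixed $t$, the set $J_j(t)$ is empty for all sufficiently negative $j$. By (a) and (b), the layers at time $t$ therefore form a finite or infinite sequence, ordered from left to right. By Step 3, consecutive layers share an endpoint, and the layers cover $(x_0,\ell)$ except for these endpoints.

**Step 5:** *The chain is infinite*

Suppose that $u(\cdot,t_0)$ has only one sign near $\ell$. Say $u(\cdot,t_0)\ge0$ on $[x_1,L]$, where $x_0<x_1<\ell$ and $u(x_1,t_0)>0$. Choose $t_1>t_0$ with $u(x_1,\cdot)>0$ on $[t_0,t_1]$. By Step 2, $u\ge0$ on $[x_1,L]\times[t_0,t_1]$.

By Step 4 and (12), $\chi=1$ almost everywhere on $(x_1,\ell)\times(t_0,t_1)$. Beyond $\ell$, $\chi$ does not depend on time. Hence $\chi_t=0$ on all of $(x_1,L)\times(t_0,t_1)$, and $u$ solves the heat equation there. It is nonnegative, positive near $x_1$, and zero for $x\ge\ell$. This contradicts the strong maximum principle.

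So at every time there are infinitely many layers of each sign.

**Step 6:** *The fronts*

Call $j$ *persistent* if $J_j(t)\ne\emptyset$ for all $t\ge\tau_j$. By (c) and periodicity, there is $A$ such that $J_j(t)=\emptyset$ for $t\ge\tau_j+A$ whenever $j$ is not persistent. Step 5 then shows that persistent labels of both parities exist.

Call two persistent labels equivalent if their layers coincide for large $t$. Equivalent labels have the same parity. By (b), each class is a block of consecutive persistent labels. The blocks are finite, since both parities recur periodically.

Number the classes in increasing order by $n\in\mathbb Z$, and let $\Omega_n(t)$ be the layer of the largest label in class $n$. The shift $j\mapsto j+Z_0$ acts on classes as $n\mapsto n+p$ for some $p\ge1$, so $\Omega_{n+p}(t)=\Omega_n(t+\Pi)$.

For large $t$, every label between those of $\Omega_n$ and $\Omega_{n+1}$ has died or merged with $\Omega_{n+1}$. By (b) and (c), $\Omega_n(t)$ and $\Omega_{n+1}(t)$ are then distinct consecutive layers. Their common endpoint

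$$X_n(t)=\sup\Omega_n(t)=\inf\Omega_{n+1}(t)$$

is both lower and upper semicontinuous by (a), hence continuous.

The two layers have opposite signs. Otherwise $\chi$ would be constant almost everywhere near the graph of $X_n$, and the zeros of $u$ on that graph would violate the strong maximum principle. Thus $p$ is even.

After a shift of the index, all of this holds for $n\ge0$ and $t\ge0$, with the even layers liquid. Step 4 gives $X_n(t)\uparrow\ell$, and the convergence is uniform on $[0,\Pi]$ by Dini's theorem. With (11), this yields $X_n(t)\to\ell$ as $t\to\infty$.

Finally, for $n=1,\dots,p$, take a trail as in Step 2 from $(0,t_n)$ to $\Omega_n(\Pi)$. It passes through $\Omega_n(0)$, since it cannot cross a front. The first of these trails, shifted back by $\Pi$, joins $(0,t_1-\Pi)$ to $\Omega_{p+1}(0)$. Trails of opposite signs do not meet, so $t_1>\dots>t_p>t_1-\Pi$. The signs of $q(t_n)$ alternate, which gives the bound on $p$. $\square$

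## 6. Thickness of the Layers

Let $d_n=X_n-X_{n-1}$. Let $\alpha_n=\alpha_+$ for even $n$ and $\alpha_n=\alpha_-$ for odd $n$.

**Theorem 3.** *Under Assumption 1, the layers of Theorem 2 satisfy $d_{n+1}/d_n\to0$ and*

$$\ln\frac{d_n}{d_{n+1}}\sim\frac{\alpha_n}{2\alpha_{n-1}}\Big(\frac{d_{n-1}}{d_n}\Big)^2, \tag{13}$$

$$(-1)^nu(X_{n-1}+\xi d_n,t)=\pi\alpha_n\frac{d_{n+1}}{d_n}\big(\sin\pi\xi+o(1)\big), \tag{14}$$

*as $n\to\infty$, uniformly in $t\ge0$ and $\xi\in[0,1]$. As $\varepsilon\to0$, uniformly in $t\in[0,\Pi]$,*

$$\#\{n\ge1:d_n(t)\ge\varepsilon\}=\ln^*(1/\varepsilon)+O(1). \tag{15}$$

***Proof.*** The idea is that a thin layer loses half of its heat through each side. The half that leaves forward pays for essentially all the remaining travel of its front.

By (11), it suffices to prove (13) and (14) for each fixed large $n$ as $t\to\infty$. Limits are understood in this sense until the last paragraph. Let $u_n$ equal $|u|$ between $X_{n-1}$ and $X_n$, and zero elsewhere. Put

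$$r_n(t)=\ell-X_n(t),\qquad m_n(t)=\alpha_n^{-1}\int u_n(x,t)\,dx .$$

By Theorem 2 and (9), the quantities $r_n$, $d_n$, $m_n$ and $\max_xu_n$ are positive and tend to zero.

**Step 1:** *Heat balance*

As in Section 4, $\mu_n=(u_n)_{xx}-\alpha_n^{-1}(u_n)_t$ is a nonnegative measure. It is carried by the graphs of $X_n$ and $X_{n-1}$. Let $F_n(t,t')$ and $B_n(t,t')$ be its masses on these two graphs, respectively, over the time interval $(t,t')$. For $\zeta\in C^2(\mathbb R)$,

$$\iint_{t<\tau<t'}\zeta\,d\mu_n=\frac1{\alpha_n}\int\zeta\,[u_n(x,t)-u_n(x,t')]\,dx+\int_t^{t'}\!\!\int\zeta''u_n\,dx\,d\tau. \tag{16}$$

Taking $\zeta=1$ gives $F_n+B_n=m_n(t)-m_n(t')$. In particular $m_n$ is nonincreasing, and no single time carries mass.

Near the graph of $X_n$, equation (10) reads $\partial_t\mathbf 1_{\{x<X_n(t)\}}=\mu_n-\mu_{n+1}$ for either parity of $n$. Therefore

$$X_n(t')-X_n(t)=F_n(t,t')-B_{n+1}(t,t'). \tag{17}$$

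**Step 2:** *The fronts are slow*

Let $\varrho=\max_{[t,t']}|X_n-X_n(t)|$, and suppose $\varrho>0$. Choose $0\le\zeta\le1$ equal to $1$ within distance $\varrho$ of $X_n(t)$, supported within distance $2\varrho$, and with $|\zeta''|\le C\varrho^{-2}$. Let $\epsilon(t)$ be the supremum of $u_n+u_{n+1}$ over times at least $t$, so that $\epsilon(t)\to0$. By (16) and (17),

$$\varrho\le F_n(t,t')+B_{n+1}(t,t')\le C\epsilon(t)\Big(\varrho+\frac{t'-t}{\varrho}\Big).$$

For large $t$ and all $t'>t$, it follows that

$$|X_n(t')-X_n(t)|^2\le C\epsilon(t)\,(t'-t). \tag{18}$$

**Step 3:** *Profile of a thin layer*

Write $t^\sigma=t+\sigma d_n(t)^2/\alpha_n$, and define

$$v(\xi,\sigma)=\frac{u_n\big(X_{n-1}(t)+\xi d_n(t),\,t^\sigma\big)}{u_n\big(X_{n-1}(t)+\tfrac12d_n(t),\,t\big)} .$$

This function solves $v_\sigma=v_{\xi\xi}$ between two curves $b_0(\sigma)<b_1(\sigma)$ with $b_i(0)=i$, and vanishes elsewhere. By (18), on bounded $\sigma$-intervals the Hölder-$\frac12$ constants of both curves tend to zero. We claim that

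$$v\to e^{-\pi^2\sigma}\sin(\pi\xi)\,\mathbf 1_{[0,1]}(\xi)\quad\text{uniformly for bounded }\sigma. \tag{19}$$

We first bound $v$, by a standard argument for Carleson-type estimates (compare [16]). Fix $R\ge1$. Consider a point with $-R-1\le\sigma\le-R$ at horizontal distance $\delta\le1/8$ from the nearer curve, say the left one. For large $t$, the rectangle

$$(\xi-\delta/2,\ \xi+3\delta)\times(\sigma-\delta^2,\ \sigma+2\delta^2)$$

lies between the curves. Harnack's inequality gives $v(\xi,\sigma)\le Cv(\xi+2\delta,\sigma+\delta^2)$, and the new point is at least twice as far from the curves.

After $O(\ln(1/\delta))$ such moves, of total duration less than $1/2$, the distance exceeds $1/8$. One more application of Harnack's inequality compares the value there with $v(\frac12,0)=1$. Thus $v\le C_R\delta^{-\nu}$ on this time interval, for an absolute constant $\nu>0$. The integral of $v^{1/(2\nu)}$ over $\mathbb R\times[-R-1,-R]$ is therefore bounded.

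For every $\theta>0$, a nonnegative subsolution is bounded at the top center of a unit parabolic cylinder by $C_\theta(\iint v^\theta)^{1/\theta}$, the integral being over that cylinder [17]. Hence $v(\cdot,-R)\le C_R$.

Let $\eta\to0$ bound $|b_i-i|$ on $[-R,R]$. Compare $v$ with the solution of the heat equation on $(-\eta,1+\eta)$ that has zero boundary values and equals $C_R$ at $\sigma=-R$. Between the curves, for $-R+1\le\sigma\le R$, this gives

$$v\le C_R'\big(\min(\xi,1-\xi)+\eta\big).$$

Together with interior estimates, this yields subsequential limits in the sense of (19). Any limit is a nonnegative solution on $(0,1)\times\mathbb R$ with zero boundary values. It therefore has the form $\sum_{j\ge1}c_je^{-j^2\pi^2\sigma}\sin j\pi\xi$. Nonnegativity and $|\sin j\pi\xi|\le j\sin\pi\xi$ give

$$|c_j|e^{-j^2\pi^2\sigma}\le jc_1e^{-\pi^2\sigma}.$$

Letting $\sigma\to-\infty$ shows that $c_j=0$ for $j\ge2$. The normalization gives $c_1=1$, and (19) follows. In particular, uniformly for bounded $\sigma$,

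$$d_n(t^\sigma)\sim d_n(t),\qquad m_n(t^\sigma)\sim e^{-\pi^2\sigma}m_n(t). \tag{20}$$

**Step 4:** *Equal splitting of the heat*

Apply (16) on $(t,t^1)$ with $\zeta=(x-X_{n-1}(t))/d_n(t)$. The left side is $F_n(t,t^1)+o(m_n(t))$. By (19) and the symmetry of the sine, the right side is $\frac12[m_n(t)-m_n(t^1)]+o(m_n(t))$. In view of (20),

$$F_n(t,t^1)\sim B_n(t,t^1)\sim\tfrac12[m_n(t)-m_n(t^1)].$$

The iterates of $t\mapsto t^1$ tend to infinity, since $d_n$ is positive and continuous. Summing along them gives $F_n(t,\infty)\sim B_n(t,\infty)\sim m_n(t)/2$. Then (17) yields

$$2r_n=(1+o(1))\,m_n-(1+o(1))\,m_{n+1}. \tag{21}$$

**Step 5:** *Separation of scales*

We show that $\kappa_n=m_{n+1}/m_n\to0$ for every $n$. Since $r_n>0$, (21) gives $\limsup\kappa_n\le1$. For any fixed $\sigma$ we have $t^\sigma<t+\Pi$ when $t$ is large. So (11), (20) and the monotonicity of $m_n$ give

$$\kappa_n\kappa_{n+1}\cdots\kappa_{n+p-1}=\frac{m_n(t+\Pi)}{m_n(t)}\to0 .$$

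Suppose that $\kappa_n\not\to0$. By (11) we may assume $n\ge p+2$. Along some sequence of times, $\kappa_{n-p},\dots,\kappa_n$ all converge, the last one to a positive limit. At least one of the other limits is zero. After lowering $n$, we therefore have $\kappa_{n-1}\to0$ and $\kappa_n\to\kappa>0$.

Along this sequence, (21) gives $r_{n-1}\sim m_{n-1}/2$ and $r_n=O(m_n)=o(r_{n-1})$. Hence $d_{n+1}\le r_n=o(d_n)$.

Now go back to the times $t'=t-\sigma d_{n+1}(t)^2/\alpha_{n+1}$, with $\sigma>0$ fixed. Applying (20) to both layers gives $m_{n+1}(t')\sim e^{\pi^2\sigma}m_{n+1}(t)$ and $m_n(t')\sim m_n(t)$. Thus $\kappa_n(t')\to\kappa e^{\pi^2\sigma}$, which exceeds $1$ for large $\sigma$. This is a contradiction.

It now follows from (21) that

$$d_{n+1}=r_n-r_{n+1}\sim m_n/2,\qquad d_{n+1}/d_n\to0. \tag{22}$$

By (19), the value of $u_n$ at the midpoint of its layer is asymptotic to $\pi\alpha_nm_n/(2d_n)$. With (22), this proves (14).

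**Step 6:** *The thickness law*

Let $\Phi_n=d_n^2/(2\pi^2\alpha_nm_n^2)$. By (20), uniformly for $1\le\sigma\le3$,

$$\ln\frac{m_n(t)}{m_n(t^\sigma)}\sim\pi^2\sigma\sim\pi^2\alpha_n\int_t^{t^\sigma}\frac{d\tau}{d_n^2},$$

$$\int_t^{t^\sigma}\frac{d\tau}{m_n^2}\sim\big(e^{2\pi^2\sigma}-1\big)\Phi_n(t)\sim\Phi_n(t^\sigma)-\Phi_n(t).$$

Any sufficiently late and long interval can be cut into steps of this kind: take $\sigma=1$ until the remainder is a single step with $1\le\sigma\le3$. Both integrals diverge on $[0,\infty)$, so summation gives

$$\ln\frac1{m_n(t)}\sim\pi^2\alpha_n\int_0^t\frac{d\tau}{d_n^2},\qquad \int_0^t\frac{d\tau}{m_n^2}\sim\Phi_n(t). \tag{23}$$

Combining (22) and (23),

$$\ln\frac1{d_{n+1}}\sim\pi^2\alpha_n\int_0^t\frac{4\,d\tau}{m_{n-1}^2}\sim4\pi^2\alpha_n\Phi_{n-1}\sim\frac{\alpha_n}{2\alpha_{n-1}}\frac{d_{n-1}^2}{d_n^2}. \tag{24}$$

The first relation in (23), together with (22), also gives $\ln(1/d_n)=o(\ln(1/d_{n+1}))$. So (24) implies (13).

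Finally, return to the limit $n\to\infty$ and put $Y_n=1/d_n$. We have $Y_{n-1}=Y_n^{o(1)}$, so (24) gives $\ln Y_{n+1}=Y_n^{2+o(1)}$. From some index $n_0$ on,

$$Y_{n+1}\ge\exp(Y_n),\qquad Y_{n+1}^4\le\exp(Y_n^4).$$

Since $Y_{n_0}$ is positive and continuous on $[0,\Pi]$, iterating these two inequalities proves (15). $\square$

## 7. Asymptotic Convergence to the Periodic Regime

The condition $u_{\rm av}=0$ requires no fine tuning. The material beyond $\ell$ absorbs a surplus or deficit of heat by changing phase, so a whole interval of total enthalpies leads to the same periodic temperature. The proof is the usual $H^{-1}$ contraction argument.

**Proposition 2.** *Let Assumption 1 hold and let $(u,h)$ be a balanced regime. Let $(\tilde u,\tilde h)$ be a solution on $[0,\infty)$ with flux $q+U$, where $|U(t)|\le Ce^{-ct}$ for some $c>0$. Suppose that*

$$\mathcal E:=\int_0^L\tilde h(x,0)\,dx+\int_0^\infty U\,dt-\int_0^\ell h(x,0)\,dx\ \in\ [0,L-\ell].$$

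*Then $\int_0^\infty\|\tilde u-u\|^2dt<\infty$. For each $k$, the times at which $\tilde u(\cdot,t)$ changes sign fewer than $k$ times on $(0,L)$ form a set of finite measure.*

***Proof.*** Redefine $h=\mathcal E/(L-\ell)$ on $(\ell,L)$, which gives another balanced regime. Then $R(t)=\int_0^L(\tilde h-h)\,dx=-\int_t^\infty U\,d\tau$. The function

$$E(x,t)=\int_x^L(\tilde h-h)\,dx'-R(t)\,(1-x/L)$$

vanishes at both ends and satisfies $E_t=-(\tilde u-u)_x-U(1-x/L)$. Integrating by parts and using (4),

$$\tfrac12\tfrac{d}{dt}\|E\|^2\le-\tfrac{c_0}{2}\|\tilde u-u\|^2+CR^2+C|U|\,\|E\| .$$

Gronwall's inequality gives the first claim.

By Theorem 2, continuity and periodicity, there is $\delta>0$ such that at every time $u$ alternates in sign on $k+1$ disjoint intervals of length $\delta$, with $|u|\ge\delta$ on them. If $\tilde u(\cdot,t)$ has fewer than $k$ sign changes, then $\tilde uu\le0$ throughout one of these intervals. At such a time $\|\tilde u-u\|^2\ge\delta^3$, which gives the second claim. $\square$

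## 8. Numerical Example

We evaluate the bounds for the probing signal (5) acting alone. The values in [4] are $a=0.1$, $\omega=10$, $L=1$ and $\alpha_+=1$, with the optimizer at $0.8$. We also take $\alpha_-=1$.

Bernstein's inequality states that $\|f'\|\le k\omega\|f\|$ for a trigonometric polynomial $f$ of degree $k$ in $\omega t$, in both the $L^1$ and $L^\infty$ norms over a period. The total variation of $(a\sin\omega t)^{2i-1}$ over a period is $4a^{2i-1}$. Therefore

$$W=\frac12\int_0^\Pi|S|\,dt\le2a\sum_{i\ge1}\frac{\big((2i-1)a^2\omega\big)^{i-1}}{(2i-1)!}<0.2105 .$$

The same termwise estimates show that $S$ is smooth, that $W_0>0.1895$, and that $\|S\|_\infty<1.17$. Assumption 1 holds, and (8) gives

$$0.15<\ell<0.22 .$$

In the balanced regime, an interface at $0.8$ therefore does not move at all. For comparison, the linearized one-phase model, which allows supercooling, predicts from the leading term of (5) an amplitude $a/|\cosh(0.8\sqrt{\mathrm i\omega})|\approx0.034$.

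Proposition 2 applies to a slab that starts at rest at the optimizer. Indeed, $S(t+\Pi/2)=-S(t)$, so uniqueness gives $u(x,t+\Pi/2)=-u(x,t)$. Averaging $h$ with $1-h(x,t+\Pi/2)$, we may take $h_{\rm av}=\frac12$ on $(0,\ell)$. Since $\mathcal IS(0)=0$, we get $\int_0^\ell h(x,0)\,dx=\ell/2$. For $U=0$ and a slab at $T_m$ with liquid on $[0,s_0]$, the condition on $\mathcal E$ becomes $\ell/2\le s_0\le1-\ell/2$. It holds for all $s_0\in[0.11,0.89]$.

## 9. Conclusions

In the one-dimensional Stefan model without supercooling, under Assumption 1, the balanced periodic response to a dither is confined to a zone no deeper than the length that one period's heat could melt. This zone ends in an infinite chain of liquid and solid layers. Their thicknesses obey (13), in which only the ratio of the two diffusivities appears. Because the decay is so fast, only a few layers can be expected to exceed molecular size in a real material.

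For ES, a periodic flux can probe an interface at depth $s$ in a balanced regime only if it supplies, in every period, at least the latent heat of the whole segment $[0,s]$. A smaller dither needs a different operating condition, such as a liquid that supercools or a steady heat flow that keeps it above the melting point. A gradual phase transition, which is also suggested in [4], is not covered by our analysis.
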